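# Limits of variational Bayes concentration estimates for enriched Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncation levels for an enriched Dirichlet process mixture (EDPM) depend on its concentration parameters, and it has been proposed to estimate these by variational Bayes (VB). We ask what the VB estimates converge to when the model is true. For normal kernels with compactly supported base measures, we show that VB keeps as many clusters as there are atoms of weight above $n^{-1/2}$, although the sample reaches atoms of weight $n^{-1}$. For a Dirichlet process mixture in dimension at least two, the estimate converges to exactly one half of the true concentration. For an EDPM with at least three covariates, the inner estimate is asymptotically at most one third of the truth. Both factors, one half and one third, are exact when the inner concentration decreases like a suitable power of $\log n$. As a consequence, the clustering posterior under the plug-in truncation is asymptotically singular to the exact one, for every fixed error tolerance.

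## 1 Introduction

Dirichlet process mixtures (DPM) and their enriched versions [18] are often fitted after truncating their stick-breaking series. Error bounds were given by Ishwaran and James [11] for the DPM and by Burns and Daniels [5] for the EDPM. The bounds involve concentration parameters, which are rarely known. Bhadra and Daniels [2] estimate them by variational Bayes and use the estimates to choose a number $N$ of $\theta$ clusters, with $M_k$ subclusters in cluster $k$. Their error bound is an average over data drawn from the EDPM. It is therefore natural to ask what VB estimates on such data.

Existing theory for VB in mixtures mainly concerns a fixed, finite number of true components. Watanabe and Watanabe [21] bounded the evidence lower bound (ELBO). Wang and Yang [19] obtained matching bounds and showed that surplus components are emptied; see also [22]. Westling and McCormick [23] gave a parametric example of an inconsistent variational estimator. For the exact DPM posterior on finite-mixture data, Ascolani [1] found a transition at weight $n^{-1/2}$, extending the overfitting results of [17], and showed that order $\log n$ components are needed to reproduce the clustering. That paper lists an infinite true mixture and an unknown concentration as directions for further work. We know of no published limit for the VB concentration estimate under the model itself, even for the DPM algorithm of Blei and Jordan [3].

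We find such limits here. Write $\alpha$ and $\beta$ for the outer and inner concentrations. In a DPM of dimension at least two, $\hat\alpha\to\alpha/2$. In an EDPM, VB retains about $(\alpha\beta/8)\log^2n$ subclusters and $\hat\beta$ is at most about $\beta/3$. When $\beta$ decreases slowly with $n$, we prove $\hat\alpha\to\alpha/2$ and $\hat\beta/\beta\to1/3$. For fixed $\beta$ we prove only one side of each of these two limits, which is enough to show that the plug-in truncation fails.

Section 2 specifies the model and studies its weights and likelihood. Section 3 describes the maximizer of the ELBO. Section 4 derives the limits and their effect on $N$ and $M_k$. Section 5 discusses what remains open.

## 2 The EDPM and a plug-in truncation

### 2.1 Model

Let $u=(x,y)\in\mathbb R^p\times\mathbb R$ and $z=(\theta,\psi)$. We use the normal regression kernel of [2], with unit variances:
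$$f_z(u)=\phi(y-\theta^Tx)\prod_{l=1}^p\phi(x_l-\psi_l),\qquad f_G=\int f_z\,dG(z).$$
The data are generated by
$$u_1,\dots,u_n\mid P\overset{iid}\sim f_P,\qquad P=\sum_{k,j\ge1}\pi_{kj}\,\delta_{(\theta_k,\psi_{kj})},\qquad \pi_{kj}=\pi_k\pi_{j|k}.\tag{1}$$
The weights $(\pi_k)$ and $(\pi_{j|k})_j$ come from independent stick-breaking with $\mathrm{Beta}(1,\alpha)$ and $\mathrm{Beta}(1,\beta_k)$ variables. In the notation of [2], $\alpha=\alpha^\theta$ and $\beta_k=\alpha_k^{\psi|\theta}$. The $\theta_k$ and $\psi_{kj}$ are independent draws from two base measures on a closed ball $B\subset\mathbb R^p$ centred at zero. Both have densities bounded away from zero and infinity.

We call $k$ a *row* and $c=(k,j)$ a *cell*, with atom $z_c$. Put $L=\log n$ and fix $\alpha>0$. There are two cases.

* **DPM case.** Here $\beta_k=\beta=0$, so each row has one cell. Put $\kappa=\alpha L/2$. We also allow $\theta\equiv0$, which gives the ordinary location mixture for $x$.
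* **EDPM case.** Here $\beta_k=L^{-g}\beta_k^0$ with $0\le g<1$. The $\beta^0_k$ are i.i.d., positive, independent of the outer process, and have a finite exponential moment. They may be constant. Put $\beta=E\beta_k$ and $\kappa=\alpha\beta L^2/8$. The usual EDPM has $g=0$.

Let $d=0$ if $\theta\equiv0$ and $d=p$ otherwise, and put
$$\Delta=\kappa^{1/p}\log L.$$
Probabilities refer to the joint law of $P$ and the data, and "whp" means with probability tending to one. Inequalities are for large $n$. Constants $C$ may change between occurrences and do not depend on $n$ or on truncation levels.

Given estimates $\hat\alpha,\hat\beta_k$ and fixed error tolerances, the levels chosen in [2, Section 4.2] satisfy
$$\hat N\le2+\hat\alpha(L+C),\qquad \hat M_k\le2+\hat\beta_k(L+C).\tag{2}$$

### 2.2 The weights

Let $R(s)$ and $K(s)$ count the rows and cells of weight at least $e^{-s}$. Let $\mathcal C$ be the set of cells of weight at least $n^{-1/2}L^{-2}$, and $\mathcal R$ the set of their rows.

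**Lemma 2.1.**

(a) $E|R(s)-\alpha s|\le C(1+\sqrt s)$, and $(R(s)-\alpha s)/\sqrt{\alpha s}\Rightarrow N(0,1)$ as $s\to\infty$.

(b) In the EDPM case, $K(tL)/(\alpha\beta L^2)\to t^2/2$ in probability for each $t>0$.

(c) If $v\ge1$ and $0\le s\le L-v$, then $E[R(s+v)-R(s)]\le Cv$ and $E[K(s+v)-K(s)]\le Cv\kappa/L$.

(d) The following hold whp. We have $|\mathcal C|\le2\kappa$, and the weight outside $\mathcal C$ is at most $n^{-1/2}$. The $\psi_c$, $c\in\mathcal C$, are at least $L^{-5}$ from each other and from $\partial B$, and so are the $\theta_k$, $k\in\mathcal R$, if $d=p$. Every row with $\pi_k\ge n^{-1/2}$ has $\pi_{1|k}\ge L^{-2}$.

*Proof.* Consider one stick with concentration $\gamma$. A size-biased weight is $\mathrm{Beta}(1,\gamma)$, so the negative logarithms of the weights have intensity $\gamma(1-e^{-v})^{\gamma-1}dv$. This measure is at least $(\gamma-\gamma^2e^{-v})dv$, and at most $\gamma\,dv$ plus a probability measure.

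The negative logarithms of the successive remainders form a Poisson process $\mathcal N$ of rate $\gamma$. The number of weights above $e^{-s}$ is at most $1+\mathcal N(s)$, and by the intensity bound the difference has mean at most $1+\gamma^2$. This proves (a). Applied within each row, it gives for $s=tL$
$$K(s)=\sum_k\beta_k(s+\log\pi_k)_++O_P(L\sqrt{\beta L}).$$
Replacing $\beta_k$ by $\beta$ changes the sum by $O_P(\beta L^{3/2})$, and $\sum_k(s+\log\pi_k)_+=\int_0^sR(v)dv$. Since $\beta L\to\infty$, (b) follows.

Convolving the two upper bounds on the intensities gives
$$E[K(s+v)-K(s)]\le\alpha\beta(s+v)v+(\alpha+\beta)v+1,$$
and the same bound with $\beta=0$ holds for $R$. This proves (c). It also bounds the expected weight outside $\mathcal C$ by $Cn^{-1/2}/L$. The rest of (d) follows from (a)–(c) and union bounds. ∎

### 2.3 The likelihood

For a probability measure $G$ on the parameter set, put
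$$\ell(G)=\sum_i\log\frac{f_G(u_i)}{f_P(u_i)},\qquad h(G)^2=\int(\sqrt{f_G}-\sqrt{f_P})^2.$$
Part (a) of the next lemma is a standard entropy argument [9], and (c) is an approximate form of Lindsay's gradient inequality [14]. Part (b) is related to the bounds in [8] for a fixed finite mixture, but we need it when the number of atoms grows. As in [10], we use the fact that $S$ real polynomials of degree at most $D$ in $v$ variables realize at most $(CSD)^v$ sign vectors [16, 20].

**Lemma 2.2.** Fix $\eta>0$. Whp, the following hold for all $G$.

(a) $\ell(G)\le L^C-nh(G)^2$.

(b) If $G$ has $\nu$ atoms, then $\ell(G)\le C\nu\log L$.

(c) If $\ell(G)\ge-L^4$, then for all $z$,
$$\max_i\frac{f_z(u_i)}{f_G(u_i)}\le n^\eta,\qquad\sum_i\frac{f_z(u_i)}{f_G(u_i)}\le n+n^{1/2+\eta}.$$

(d) The normalized restriction $P'$ of $P$ to $\mathcal C$ has $\ell(P')\ge-\log L$.

*Proof.* Condition on $P$. Whp, $\max_i|u_i|^2\le CL$. Write $f_z=f_0e^{Q}$, where $Q(z,u)$ is quadratic in each argument and $|Q|\le CL^2$ on $\Omega=\{|u|\le L\}$. Define $f_z^\circ$ on $\Omega$ by replacing the exponential with its Taylor polynomial of degree $\lceil L^3\rceil$, and put $f^\circ_z=0$ elsewhere. Then
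$$|f_G^\circ/f_G-1|\le n^{-4}\ \text{ on }\Omega,\qquad\|f_G^\circ-f_G\|_1\le2n^{-4}.$$
The functions $s_G=f_G^\circ/f_P-1\ge-1$ span a space $\mathcal S$ of dimension $A\le L^C$.

(a) By Carathéodory's theorem, each $f_G^\circ$ is reproduced by a measure with at most $A+1$ atoms. Round its weights and atoms to precision $e^{-L^3}$. Since $f_z\ge e^{-CL^2}$ on $\Omega$, this gives a set of $\exp(L^C)$ measures $G'$ that approximate every $f_G$ on $\Omega$ with relative error $Cn^{-4}$. The approximation changes $\ell$ and $nh^2$ by $o(1)$. Now use $Ee^{\ell(G')/2}\le e^{-nh(G')^2/2}$ and a union bound.

(b) We may assume $\ell(G)\ge0$. Put $\mu(t)=\min(t^2,|t|)$, so that $\mu(t)\le6(\sqrt{1+t}-1)^2$ for $t\ge-1$. By (a), $s_G$ belongs to
$$\mathcal K=\Big\{s\in\mathcal S:\ n\int\mu(s)f_P\le L^C\Big\},$$
a compact neighbourhood of zero in $\mathcal S$. Choose a basis $e_1,\dots,e_A\in\mathcal K$ with maximal absolute determinant. By Cramer's rule, members of $\mathcal K$ have coordinates in $[-1,1]$.

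By Markov's inequality, whp for all $l$,
$$\sum_ie_l(u_i)^2\le L^C,\qquad\Big|\sum_ie_l(u_i)-n\int e_lf_P\Big|\le L^C.$$
For the first bound use $\sum t_i^2\le\sum\mu(t_i)+(\sum\mu(t_i))^2$. For the second, bound the variance on $\{|e_l|\le1\}$ and the absolute mean on its complement.

Put $\ell^*(s)=\sum_i\log(1+s(u_i)/2)$. For $s,s'\ge-1$, concavity and the Cauchy–Schwarz inequality give, with sums over the sample,
$$\ell^*(s)-\ell^*(s')\le\sum\frac{s-s'}{2+s'}\le\tfrac12\Big|\sum(s-s')\Big|+\tfrac12\Big(\sum(s-s')^2\sum s'^2\Big)^{1/2}.$$
Also $|\int s_Gf_P|\le2n^{-4}$. Hence $\ell^*(s_G)\le\ell^*(s_{G'})+1$ whenever $s_G,s_{G'}\in\mathcal K$ lie in the same box of a coordinate grid of mesh $L^{-C}$, with $C$ large.

For $\nu$-atom measures, the coordinates of $s_G$ are polynomials of degree at most $L^C$ in at most $(2p+1)\nu$ weights and locations. The box is determined by the signs of $L^C$ such polynomials, so at most $L^{C\nu}$ boxes occur. Choose a representative $G'$ in each, without reference to the data. Since $Ee^{\ell^*(s_{G'})}\le2$, a union bound over boxes and over $\nu\geq1$ gives $\ell^*(s_{G'})\le C\nu\log L$ whp. Finally, $\ell(G)\le2\ell^*(s_G)+1$ by concavity.

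(c) We first show that there is $H<\infty$, depending only on $\eta$ and the $\theta$-marginal $P_\theta$, such that
$$\|f_G-f_P\|_1\le1/H\quad\Longrightarrow\quad f_z(u)\le He^{\eta|u|^2}f_G(u)\ \text{ for all }z,u.\tag{3}$$
This is immediate if $d=0$. Otherwise $P_\theta$ has support $B$ almost surely. We claim that the slabs $\{|e^T(\theta-\theta')|<\eta\}$, for $|e|=1$ and $\theta'\in B$, have $G$-mass bounded below once $\|f_G-f_P\|_1$ is small, uniformly over $P$ with marginal $P_\theta$.

If not, weak compactness gives measures $G^*$ and $P^*$ with $f_{G^*}=f_{P^*}$ and $P^*_\theta=P_\theta$, and a slab of half the width with $G^*$-mass zero. Evaluate the densities at $x=e$ and deconvolve in $y$. The images of $e^{-|e-\psi|^2/2}dG^*$ and $e^{-|e-\psi|^2/2}dP^*$ under $z\mapsto e^T\theta$ must agree, which is a contradiction.

On the slab with $e=x/|x|$ we have $|\log f_z(u)-\log f_{z'}(u)|\le C\eta|u|^2+C(1+|u|)$. Rescaling $\eta$ proves (3).

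The law of $P_\theta$ does not depend on $n$, so (3) and (a) give the first bound in (c). For the second, put $\xi_i=f_z(u_i)/f_G(u_i)-1$. Replacing $G$ by $(1-n^{-1/2})G+n^{-1/2}\delta_z$ increases $\ell$ by at least $n^{-1/2}\sum\xi_i-n^{2\eta}$. By (a) the increase is at most $L^C$. Rescale $\eta$ again.

(d) Write $P=(1-\omega)P'+\omega P''$ and $\xi=f_{P''}/f_P-1$. Then
$$f_{P'}/f_P=1-\omega\xi/(1-\omega).\tag{4}$$
Here $\omega\le n^{-1/2}$ whp. By (3), $\xi(u_i)$ has conditional mean zero and variance $O_P(1)$, and $\max_i|\xi(u_i)|\le n^{1/4}$ whp. The inequality $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$ gives $\ell(P')\ge-O_P(1)$. ∎

The next lemma shows that every good fit finds the atoms of weight somewhat above $n^{-1/2}$. We extract moments with Hermite polynomials and interpolate, as in [24]. To interpolate at random points we use the inequality of Brudnyi and Ganzburg [4]: for a polynomial $Q$ of degree at most $D$ and a set $E\subset B$ of positive volume,
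$$\sup_B|Q|\le(4p|B|/|E|)^D\sup_E|Q|.$$

**Lemma 2.3.** There is $C_*$ such that whp, for every $G$ with $\ell(G)\ge-L^4$ and every cell with $\pi_c\ge n^{-1/2}e^{C_*\Delta}$,
$$G\{|z-z_c|\le L^{-6}\}\ge\pi_ce^{-C\Delta}.$$

*Proof.* Polynomials of degree at most $D=\lceil p(2\kappa)^{1/p}\rceil$ form a space of dimension greater than $2\kappa$. Fix $c\in\mathcal C$, and condition on the weights and on the other $\psi_{c'}$, $c'\in\mathcal C$. Some such polynomial vanishes at those points and has supremum norm one on $B$. Its absolute value at $\psi_c$ is below $L^{-3D}$ with probability at most $CL^{-3}$. By a union bound, whp every $c\in\mathcal C$ has a polynomial $Q$ with
$$Q(\psi_c)=1,\qquad Q(\psi_{c'})=0\ \ (c'\in\mathcal C\setminus\{c\}),\qquad\sup_B|Q|\le L^{3D}.$$

Call a polynomial *moderate* if it has degree $O(D)$ and coefficients bounded by $e^{O(\Delta)}$. Markov's derivative inequality shows that $Q$ is moderate. If $\chi(u)$ is moderate, then $\int\chi^2f_z\le e^{C\Delta}$ for all $z$. Put $\bar\chi(z)=\int\chi f_z$. The Cauchy–Schwarz inequality and Lemmas 2.2(a) and 2.1(d) give
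$$\Big|\int\bar\chi\,dG-\sum_{c'\in\mathcal C}\pi_{c'}\bar\chi(z_{c'})\Big|\le\varepsilon:=n^{-1/2}e^{C\Delta}.\tag{5}$$
Every moderate $F(\psi)$ equals $\bar\chi$ for a moderate $\chi=F^\sharp(x)$, obtained by replacing monomials with Hermite polynomials. With $r=|\psi-\psi_c|$, it follows that
$$\int Q^4dG\ge\pi_c-\varepsilon,\qquad\int Q^2dG\le\pi_c+\varepsilon,\qquad\int Q^2r^2dG\le\varepsilon.$$
In particular, $\int Q^2r\,dG\le\sqrt{2\pi_c\varepsilon}$ when $\pi_c\ge\varepsilon$.

To locate $\theta$, take $F=Q^4r^2$ and $\chi=F^\sharp(x)\{(y-\theta_k^Tx)^2-1\}$, where $k$ is the row of $c$. With $v=\theta-\theta_k$, Gaussian integration by parts gives
$$\bar\chi(z)=(v^T\psi+v^T\nabla_\psi)^2F=2|v|^2Q^4+O(e^{C\Delta}Q^2r).$$
This vanishes at every $z_{c'}$, $c'\in\mathcal C$. By (5), for $C_*$ large,
$$\int|z-z_c|^2Q^4dG\le e^{C\Delta}\sqrt{\pi_c\varepsilon}\le\pi_cL^{-12}/4,\qquad\int Q^4dG\ge\pi_c/2.$$
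Thus $Q^4dG$ gives mass at least $\pi_c/4$ to the stated ball. Divide by $\sup_B Q^4$. ∎

## 3 Variational Bayes for a pilot EDPM

The concentrations are estimated in a pilot model, which is (1) truncated to $N$ rows of $M$ cells, with the last variable of each stick set to one. We take $N,M\ge L^{C_0}$ for a sufficiently large constant $C_0$, for example $N=M=n$. In the DPM case $M=1$. The inner concentrations may be separate for each row or common to all rows.

The variational update for the concentrations is not specified in [2], so we use the standard one [3]. Each concentration has a $\mathrm{Gamma}(a,b)$ prior with $a,b>0$. The variational distribution $q$ has one arbitrary factor for each stick variable, each $\theta_k$, each $\psi_c$, each concentration, and each observation's cell label. The estimates $\hat\alpha,\hat\beta_k$ are the variational means at any global maximizer of the ELBO.

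Suppose a concentration $\gamma$ governs $\nu$ stick variables, and put $S=-\sum E_q\log(1-V)$. Its optimal factor is $\mathrm{Gamma}(a+\nu,b+S)$. Up to a constant, this factor contributes $\max_\gamma\{(a+\nu)\log\gamma-(b+S)\gamma\}$, and the maximum is attained at its mean. We may therefore treat each concentration as a parameter with penalty $b\gamma-a-a\log(b\gamma/a)\ge0$. Let $\mathrm{pen}$ be the sum of these penalties.

For a pilot cell $c=(k,j)$ with weight $w_c$, let $\tilde w_c=\exp E_q\log w_c$, and let $\bar z_c$ be the variational mean of its atom. Let $S_c$ and $S_k$ be the variational covariance matrices of $\psi_c$ and $\theta_k$. Put
$$\lambda_c(x)=\operatorname{tr}S_c+x^TS_kx,\qquad\tilde f_c=f_{\bar z_c}e^{-\lambda_c/2},\qquad\tilde f=\sum_c\tilde w_c\tilde f_c.$$
The optimal label probabilities are $r_{ic}=\tilde w_c\tilde f_c(u_i)/\tilde f(u_i)$. With these, the ELBO is, up to a term free of $q$,
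$$\mathcal L=\sum_i\log\frac{\tilde f(u_i)}{f_P(u_i)}-\mathrm{KL}-\mathrm{pen},\tag{6}$$
where $\mathrm{KL}$ sums the divergences of the stick and atom factors from their priors.

Define the *counts* $n_c=\sum_ir_{ic}$ and $n_k=\sum_jn_{kj}$. For an outer or inner stick of length $T$, write $m_1,\dots,m_T$ for its counts and $t_j=m_j+\dots+m_T$. Given $r$, the optimal factor of $V_j$ is $\mathrm{Beta}(1+m_j,\gamma+t_{j+1})$, and the stick contributes
$$\Lambda(\gamma)=\sum_{j<T}\log\{\gamma\,\mathrm B(1+m_j,\gamma+t_{j+1})\}=\log\frac{\Gamma(\gamma+t_T)}{\Gamma(\gamma+t_1)}+\sum_{j<T}\log\frac{\gamma\,\Gamma(1+m_j)}{\gamma+t_j}.$$
A maximizer exists by compactness in $r$ and coercivity of the penalty. Swapping adjacent labels shows that it has $m_1\ge\dots\ge m_{T-1}$, as observed in [13]. With $\Psi$ the digamma function, it also satisfies
$$b\gamma-a=\sum_{\text{sticks governed by }\gamma}\gamma\Lambda'(\gamma),\tag{7}$$
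where
$$\gamma\Lambda'(\gamma)=\sum_{j=2}^T\frac{t_j}{\gamma+t_j}-\gamma\{\Psi(1+\gamma+t_1)-\Psi(1+\gamma+t_T)\}.\tag{8}$$

**Lemma 3.1.** Whp the following holds. Let $G$ have $\nu\le L^3$ cells arranged in rows, with one cell per row in the DPM case. Let its cell and row weights be $w_c$ and $w_k$. Suppose $\ell(G)\ge-L$, and the locations of $G$ are at least $\varepsilon\in(0,1]$ from $\partial B$. Then
$$\max\mathcal L\ge\ell(G)-\frac{p+1}2\sum_c\log(1+nw_c)-\frac d2\sum_k\log(1+nw_k)-C\nu\log(L/\varepsilon).$$

*Proof.* Use the label probabilities $r_{ic}=w_cf_{z_c}(u_i)/f_G(u_i)$, where $z_c$ now denotes an atom of $G$. Then
$$\sum_i\log f_G(u_i)=\sum_{i,c}r_{ic}\log\{w_cf_{z_c}(u_i)/r_{ic}\},$$
and $n_c\le2nw_c$ by Lemma 2.2(c). We bound how far the ELBO falls below this sum. Sort the rows, and the cells in each row, by decreasing count. Set the concentration of each stick in use to $1/L$, and every other concentration to $a/b$. The penalty is at most $C\nu\log L$. Unused factors equal their priors.

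Take the factor of $\psi_c$ uniform on a ball of radius $\varepsilon\{L(1+n_c)\}^{-1/2}$ about its value in $G$, and likewise for $\theta_k$. Each loses $O(1)$ in expected log-likelihood, since $|x_i|^2\le CL$. Their divergences are at most $\frac p2\log(1+n_c)+C\log(L/\varepsilon)$ and $\frac d2\log(1+n_k)+C\log(L/\varepsilon)$.

For $\gamma=1/L$ and $0\le t\le n$, we have $\Gamma(1+\gamma+t)\asymp\Gamma(1+t)\asymp t^te^{-t}\sqrt{1+t}$. Hence
$$\gamma\,\mathrm B(1+m_j,\gamma+t_{j+1})\ge\frac1{CL}\sqrt{\frac{1+m_j}{(1+t_j)(1+t_{j+1})}}\ \max_{0\le v\le1}v^{m_j}(1-v)^{t_{j+1}}.$$
The product of all these maxima is at least $\prod_cw_c^{n_c}$. Variables with $t_j=0$ lose nothing, and at most $2\nu$ others remain. Since $t_j\le\nu m_j$, each of these loses at most $\frac12\log(1+m_{j+1})+C\log L$. For the outer stick, use also $n_k\le\nu n_{k1}$. The total loss from the sticks is then at most $\frac12\sum_c\log(1+n_c)+C\nu\log L$. ∎

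Taking $G=P'$ and $\varepsilon=L^{-5}$, we obtain whp
$$\max\mathcal L\ge-\frac{p+1}2\sum_{c\in\mathcal C}\log(n\pi_c)-\frac d2\sum_{k\in\mathcal R}\log(n\pi_k)-C\kappa\log L\ge-L^4.\tag{9}$$

From now on, all variational quantities refer to the maximizer. Put $W=\sum_c\tilde w_c\le1$ and $\hat G=W^{-1}\sum_c\tilde w_c\delta_{\bar z_c}$. Fix $0<\delta<1/12$ and put $\tau=n^{-1/2+\delta}$.

**Lemma 3.2.** Whp the following hold.

(a) $\ell(\hat G)\ge\mathcal L+\mathrm{KL}\ge-L^4$ and $W\ge1/2$.

(b) $n\tilde w_c/C\le n_c\le e^\tau n\tilde w_c$ for all $c$.

(c) Up to a subtracted term $C\log L$, the divergences of the factors of $\psi_c$, $\theta_k$ and $V_j$ are at least $\frac p2\log n_c$, $\frac d2\log n_k$ and $\frac12\log t_{j+1}$, respectively.

(d) Over all sticks, at most $L^C$ indices $j\ge2$ have $t_j>L^C$. All concentration estimates lie in $[L^{-C},L^C]$.

*Proof.* Since $\tilde f\le f_{\hat G}$, the first part of (a) follows from (6) and (9). Lemma 2.2(a) then gives
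$$\mathrm{KL}+\mathrm{pen}+\sum_i\log\{f_{\hat G}(u_i)/\tilde f(u_i)\}\le L^C.$$
Every term is nonnegative, so the concentration estimates are at most $L^C$.

We have $f_{\hat G}-\tilde f=\sum_c\tilde w_cf_{\bar z_c}(W^{-1}-e^{-\lambda_c/2})$. For $|u|\le1$, this implies
$$\log(f_{\hat G}/\tilde f)\ge\Big\{1-W+\sum_c\tilde w_c\lambda_c(x)\Big\}\Big/C.$$
Whp there are at least $n/C$ observations with $|u_i|\le1$, and their matrices $x_ix_i^T$ sum to at least $nI/C$. Summing over them gives
$$1-W+\sum_{c=(k,j)}\tilde w_c(\operatorname{tr}S_c+\operatorname{tr}S_k)\le L^C/n.\tag{10}$$
This completes (a). The same observations give the lower bound in (b), because $n_c=\tilde w_c\sum_i\tilde f_c(u_i)/\tilde f(u_i)$. By (10) and Lemma 2.2(c), $\tilde f(u_i)\ge(1-L^Cn^{\eta-1})f_{\hat G}(u_i)$ for all $i$. The second bound in Lemma 2.2(c), with $\eta=\delta/2$, now gives the upper bound in (b).

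Normal distributions maximize entropy for a given covariance. So a law on $\mathbb R^m$ with covariance $S$ has divergence at least $-\frac m2\log(2\pi e\operatorname{tr}S)-\log H$ from any density bounded by $H$. By (10) and (b), $\operatorname{tr}S_c\le L^C/n_c$ and $\operatorname{tr}S_k\le L^C/n_k$. The variable $-\log(1-V_j)$ has prior density at most $\gamma$. Its variational variance is at most $\Psi'(t_{j+1})\le2/t_{j+1}$ when $t_{j+1}\ge1$. This proves (c).

The first part of (d) follows from (c) and $\mathrm{KL}\le L^C$. Finally, (7) and (8) give $a\le\gamma\{b+\sum_{\text{sticks}}\min(CL,2t_1)\}$. The sum is at most $L^C$, because all rows after the first $L^C$ have total count at most $L^C$. ∎

Equation (8) counts small clusters as well as large ones, and comparing ELBO values is too coarse to exclude many small clusters. We exclude them using the fixed-point equations. Call a row or cell *active* if its count is at least $n^{1/3}$. Let $\hat R$ and $\hat K$ be the numbers of active rows and cells.

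**Lemma 3.3.** Whp the following hold.

(a) Every active row or cell has count at least $n^{1/2-2\delta}$. We have $\hat K\le L^C$, and the inactive cells have total count at most $L^C$. The active rows are $1,\dots,\hat R$, and $n_{\hat R+l}\le L^Ce^{-l/(C(1+\hat\alpha))}$ for $l\ge1$.

(b) Uniformly over sticks, a stick with $\nu$ active labels satisfies
$$\gamma\Lambda'(\gamma)=\nu-\gamma\log(1+t_1)+O((1+\gamma)\log L).$$
If $t_1\le1$, then also $|\gamma\Lambda'(\gamma)|\le L^C\sqrt{t_1}$.

*Proof.* For a given stick, put $v_j=\gamma+t_j$ and $\sigma_j=\sum_{l=2}^jv_l^{-1}-\tau$. Telescoping the Beta expectations shows that the expected logarithm of its $j$th weight is
$$\Psi(1+m_j+\gamma1_{j=T})-\Psi(1+\gamma+t_1)-\sigma_j-\tau.$$
We use the bounds $t\le e^{\Psi(1+t)}\le t+2/3$ for $t\ge0$. For the upper bound, note that $\log(t+2/3)-\Psi(1+t)$ tends to zero and decreases under $t\mapsto t+1$, because
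$$\log\frac{t+5/3}{t+2/3}\le\{(t+5/3)(t+2/3)\}^{-1/2}\le\frac1{t+1}.$$
Lemma 3.2(b) therefore gives
$$m_j\le(m_j+2/3+\gamma1_{j=T})e^{-\sigma_j}.\tag{11}$$
For the outer stick, this follows by summing over the cells of a row and using Jensen's inequality. For the inner stick of a row $k<N$, it follows from
$$n\exp E_q\log w_k\le e^{\Psi(1+n_k)}\le e^{\Psi(1+\hat\beta_k+n_k)}.$$
The same inequality holds for $k=N$, since Lemma 3.2(d) makes the outer $\sigma_N$ at least $L$ when $C_0$ is large.

Let $J$ be the first index $j\ge2$ with $t_j<1/(8\tau)$, and put $U=1+v_T$. By Lemma 3.2(d), $J$ and $U$ are at most $L^C$. Since $v_J\le1/(4\tau)$, we have $\sigma_J\ge3/(4v_J)>0$. With $F(\sigma)=1-e^{-\sigma}$, (11) reads
$$m_j\le\frac23\frac{F'(\sigma_j)}{F(\sigma_j)}\le\frac2{3\sigma_j},\qquad J\le j<T.$$
In particular $m_J\le8v_J/9$, so $v_{J+1}\ge v_J/9$. For $J<j<T$, concavity of $F$ and the arithmetic–geometric mean inequality give
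$$\frac{v_{j+1}}{v_j}=1-m_j(\sigma_j-\sigma_{j-1})\ge\frac13+\frac23\frac{F(\sigma_{j-1})}{F(\sigma_j)}\ge\Big(\frac{F(\sigma_{j-1})}{F(\sigma_j)}\Big)^{2/3}.$$
Thus $v_{j+1}F(\sigma_j)^{2/3}$ is nondecreasing for $J\le j<T$, and hence at most $U$.

At $j=J$ this yields $v_J\le CU^3$ and $\sigma_J^{1/3}\ge1/(CU)$. For $J\le j<T$ it yields
$$\sigma_{j+1}-\sigma_j=1/v_{j+1}\ge\min(1,\sigma_j)^{2/3}/(CU).$$
So $\sigma_j^{1/3}$ grows by at least $1/(CU)$ per step until it reaches one. After that, $\sigma_j$ grows by at least $1/(CU)$ per step. Therefore $\sigma_{J+l}\ge l/(CU)-C$, and summing (11) gives $t_{J+l}\le CU^4e^{-l/(CU)}$. Since $T\ge L^{C_0}$, this forces $t_T\le1$, and so $U\le2+\gamma$. We conclude that
$$t_{J+l}\le L^Ce^{-l/(C(1+\gamma))},\qquad l\ge0.\tag{12}$$

The counts are sorted, so each label before $J$ has count at least $t_{J-1}-L^C$. This is at least $1/(9\tau)$ for the outer stick, and at least $1/(10\tau)$ within an active row. Together with (12), this proves (a).

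In (8), the indices $2\le j<J$ contribute $\nu+O(1)$. By (12) and $\gamma\ge L^{-C}$, the remaining indices contribute $O((1+\gamma)\log L)$. The digamma difference is $\log(1+t_1)+O(\log L)$. If $t_1\le1$, use instead $t_j\le\sqrt{t_1t_j}$ and (12), and bound the digamma difference by $2t_1$. ∎

Applied to the outer stick, (7) now gives whp
$$\hat\alpha L=\hat R+O((1+\hat\alpha)\log L).\tag{13}$$
Thus VB behaves like the classical estimator of Korwar and Hollander [12], with the number of active rows in place of the number of occupied ones.

## 4 Limits of the Variational Estimates

### 4.1 The number of active clusters

**Theorem 4.1.** Assume $p\ge2$ in the DPM case and $p>2-g$ in the EDPM case. Then
$$\hat K=K(L/2)+O_P(\kappa\Delta/L),\qquad R(L/2)-O_P(\Delta)\le\hat R\le R(L/2)+O_P(\kappa\Delta/L).$$
In particular, $\hat K/\kappa\to1$ in probability. In the EDPM case,
$$-o_P(L^2)\le\sum_{k\le\hat R}\log n_k-\tfrac38\alpha L^2\le o_P(L^2)+O_P(\kappa\Delta).$$

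*Proof.* By Lemmas 3.2(b) and 3.3(a), the inactive cells have $\hat G$-mass $\omega\le L^C/n$. Delete them and renormalize. By the identity (4), applied to $\hat G$, and Lemma 2.2(c), this lowers $\ell$ by at most $2\omega n^{1/2+\eta}+4\omega^2n^{1+2\eta}=o(1)$. Lemma 2.2(b) therefore gives $\ell(\hat G)\le C\hat K\log L$.

To each active cell $(k,j)\ne(1,1)$, assign the $(j-1)$th inner variable of row $k$ if $j\ge2$, and the $(k-1)$th outer variable if $j=1$. These variables are distinct. By Lemma 3.2(c), each has divergence at least $\frac12\log n_{kj}-C\log L$. Adding the divergences of the atoms gives
$$\mathcal L\le-\frac{p+1}2\sum_{c\text{ active}}\log n_c-\frac d2\sum_{k\le\hat R}\log n_k+C\hat K\log L+\frac L2.\tag{14}$$
So far the assumption on $p$ has not been used.

That assumption gives $\Delta\le L^{1-\epsilon}$ for some $\epsilon>0$. Put $s=L/2-(C_*+2)\Delta$, and apply Lemma 2.3 to $\hat G$. There are at most $L^C$ active cells, and the inactive mass is at most $L^C/n$. So each true cell $c$ covered by that lemma has an active fitted cell $c'$ with
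$$|\bar z_{c'}-z_c|\le L^{-6},\qquad\log n_{c'}\ge\log(n\pi_c)-C\Delta.$$
By Lemma 2.1(d), this matches the $K(s)$ largest true cells to distinct active cells.

If $\pi_k\ge e^{-s}$, the lemma also covers the cell $(k,1)$. This matches the $R(s)$ largest true rows to distinct active rows $k'$ with $\log n_{k'}\ge\log(n\pi_k)-C\Delta$. In the DPM case the two matchings are the same.

By Lemma 2.1(c), only $O_P(\kappa\Delta/L)$ members of $\mathcal C$ and $\mathcal R$ are unmatched. Each contributes at most $CL$ to (9). Each unmatched active cell has $\log n_c\ge L/3$. Comparing (9) with (14) gives
$$\frac{p+1}6\{\hat K-K(s)\}L+\frac d2Z\le O_P(\kappa\Delta)+C\{\hat K-K(s)\}\log L,$$
where
$$Z=\sum_{k\le\hat R}\log n_k-\sum_{\pi_k\ge e^{-s}}\{\log(n\pi_k)-C\Delta\}\ge\{\hat R-R(s)\}L/3\ge0.$$
Hence $0\le\hat K-K(s)=O_P(\kappa\Delta/L)$. If $d=p$, then $Z=O_P(\kappa\Delta)$, which bounds $\hat R-R(s)$ in the same way. If $d=0$, then $\hat R=\hat K$. Lemma 2.1(c) lets us replace $s$ by $L/2$. Finally, Lemma 2.1(a) gives
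$$\sum_{\pi_k\ge e^{-s}}\log(n\pi_k)=(L-s)R(s)+\int_0^sR(v)dv=\tfrac38\alpha L^2+o_P(L^2).\qquad∎$$

### 4.2 The concentration parameters

**Theorem 4.2.** In the DPM case with $p\ge2$,
$$\hat\alpha\to\alpha/2\quad\text{in probability.}$$
If $p\ge3$, then $\sqrt{\log n}\,(\hat\alpha-\alpha/2)\Rightarrow N(0,\alpha/2)$. For the location mixture on the line ($p=1$, $d=0$), $\hat\alpha=O_P(1/\log\log n)$.

*Proof.* For $p\ge2$, (13) and Theorem 4.1 give $\hat\alpha L=R(L/2)+O_P(L^{1/p}\log L)$. The first two claims follow from Lemma 2.1(a).

For $p=1$, let $G$ be the Gauss quadrature of $P$ with $\nu=\lceil4L/\log L\rceil$ nodes. It is supported in $B$ and matches $2\nu-1$ moments. The Hermite expansion gives
$$\|f_G-f_P\|_1\le2\sum_{j\ge2\nu}C^j/\sqrt{j!}\le n^{-3}.$$
Multiply the nodes by $1-n^{-3}$. The distance remains $O(n^{-3})$, so $\ell(G)\ge-1$ whp by Markov's inequality. Lemma 3.1 with $\varepsilon=n^{-4}$ gives $\mathcal L\ge-C\nu L$. Then (14) gives $\hat K\le C\nu$, and (13) completes the proof. ∎

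For the EDPM, define
$$\hat\beta=\frac{\sum_{k\le\hat R}\hat\beta_k\log n_k}{\sum_{k\le\hat R}\log n_k}.$$
If a common inner concentration is fitted, $\hat\beta$ is simply its estimate.

**Theorem 4.3.** Consider the EDPM case with $p>2-g$. This includes fixed concentrations with $p\ge3$. Then
$$\hat\alpha\ge\frac\alpha2-o_P(1),\qquad\frac{\hat\beta}\beta\le\frac13+o_P(1),\qquad\frac18-o_P(1)\le\frac{\hat\alpha\hat\beta}{\alpha\beta}\le\frac14+o_P(1).$$
If $2/(p+1)<g<1$, then in probability
$$\hat\alpha\to\frac\alpha2,\qquad\frac{\hat\beta}\beta\to\frac13.$$

*Proof.* Theorem 4.1 gives $\hat R\ge L/C$ whp. By (13), $\hat\alpha L/\hat R\to1$ in probability, and $(1+\hat\alpha)\log L\le\hat R$ whp. We claim that
$$\sum_{k\le\hat R}\hat\beta_k\{\log n_k+O(\log L)\}=\hat K+O(\hat R\log L).$$
For separate concentrations, sum (7) over the active rows and use Lemma 3.3(b).

For a common concentration, (7) also contains the inactive rows. The first $C(1+\hat\alpha)\log L$ of them contribute $O((1+\hat\beta)\log L)$ each. The others contribute at most one in total, by the decay in Lemma 3.3(a) and the square-root bound in Lemma 3.3(b). This proves the claim.

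Theorem 4.1 gives $\hat R\log L=o_P(\kappa)$. Since active rows have $\log n_k\ge L/3$, it follows that
$$\sum_{k\le\hat R}\hat\beta_k\log n_k=(\tfrac18+o_P(1))\,\alpha\beta L^2.\tag{15}$$
The first two inequalities now follow from the lower bounds in Theorem 4.1. The third follows from $(1/2-2\delta)L\le\log n_k\le L$, with $\delta$ arbitrary.

If $g>2/(p+1)$, then $\kappa\Delta=O(L^{(2-g)(1+1/p)}\log L)=o(L^2)$. The upper and lower bounds in Theorem 4.1 then agree to first order, which gives both limits. ∎

Table 1 shows where the two factors come from. The estimates have the correct form for clusters counted down to weight $n^{-1}$, but VB stops counting at $n^{-1/2}$.

| | Weights above $n^{-1}$ | Weights above $n^{-1/2}$ |
|---|---|---|
| Number of rows | $\alpha L$ | $\alpha L/2$ |
| Number of cells | $\alpha\beta L^2/2$ | $\alpha\beta L^2/8$ |
| $\sum_k\log(n\pi_k)$ | $\alpha L^2/2$ | $3\alpha L^2/8$ |
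| Rows divided by $L$ | $\alpha$ | $\alpha/2$ |
| Cells divided by $\sum_k\log(n\pi_k)$ | $\beta$ | $\beta/3$ |

Table 1: First-order values from Lemma 2.1.

### 4.3 The effect on $N$ and $M_k$

The row and cell labels induce a nested partition of the sample. Let $\Pi_\infty$ be its posterior under the generating model (1). Let $\hat\Pi$ be its posterior under a model truncated at $\hat N$ rows, with $\hat M_k$ cells in row $k$. The truncated model may have any prior on its weights and concentrations.

**Theorem 4.4.** Consider the EDPM case with $g=0$ and $p\ge3$. If the levels satisfy (2), then
$$E\,d_{TV}(\hat\Pi,\Pi_\infty)\to1.$$
This remains true if every $\hat M_k$ is multiplied by a fixed $\rho<2$. It also holds in the DPM case with $p\ge2$, even if $\hat N$ is multiplied by a fixed $\rho<2$.

*Proof.* Let $\mathcal F$ be the set of nested partitions that fit into the truncation under some labelling. This set depends only on the data, and $\hat\Pi(\mathcal F)=1$. The expectation of $\Pi_\infty(\mathcal F)$ is the probability that the true partition lies in $\mathcal F$. We show that this probability tends to zero.

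Whp, every cell of weight at least $n^{-1+\delta}$ is occupied. In the DPM case there are thus at least $(1-\delta-o_P(1))\alpha L$ occupied rows. Only $(\rho/2+o_P(1))\alpha L$ are available, which is too few for small $\delta$.

In the EDPM case, Lemma 2.1(b) gives at least $\{(1-\delta)^2/2-o_P(1)\}\alpha\beta L^2$ occupied cells. By (2), (15) and Lemma 3.3(a), the first $\hat R$ rows of the truncation hold at most
$$\rho\sum_{k\le\hat R}\{2+\hat\beta_k(L+C)\}\le\Big\{\frac\rho{4(1-4\delta)}+o_P(1)\Big\}\alpha\beta L^2$$
cells. Theorem 4.1 and (13) give $\hat\alpha=O_P(\Delta)$, so there are only $O_P(\Delta\log L)$ further rows.

Each further row can hold one true row. By the Chinese restaurant process [15], the number $X_k$ of occupied cells in true row $k$ satisfies $E(2^{X_k}\mid\beta_k)\le2e^{\beta_k(1+L)}$. There are $O_P(L)$ occupied rows, selected independently of the $\beta_k$, so their largest $\beta_k$ is $O_P(\log L)$. A union bound gives $\max_kX_k=O_P(L\log L)$. The further rows therefore hold $O_P(\Delta L\log^2L)=o_P(L^2)$ occupied cells. For small $\delta$, the total capacity is too small. ∎

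**Remark 4.1.** By dominated convergence, the conclusion also holds if $\alpha$, and a common $\beta$, are drawn from hyperpriors used by $\Pi_\infty$.

**Remark 4.2.** Dong [6] points out that the approximation $e^{-(N-1)/\alpha}$, which underlies (2), understates the Ishwaran–James bound. Theorem 4.4 describes a separate and larger loss. With the true $\alpha$ and a true common $\beta$, the levels $N=\lceil\rho\alpha L\rceil$ and $M=\lceil\rho\beta L\rceil$ give $E\,d_{TV}\to0$ for every $\rho>1$. Indeed, the negative logarithm of a stick remainder is Gamma distributed. Chernoff's bound and a union over the $N$ rows show that cells with $k\ge N$ or $j\ge M$ have total weight $o(1/n)$ whp. The two models can then be coupled to produce the same partition and data whp.

## 5 Discussion

We have shown that VB estimates of Dirichlet concentration parameters are inconsistent when the model is true. The bias is a property of the variational estimator. In a DPM with $p\ge2$, $2\hat\alpha$ is consistent for $\alpha$. In an EDPM with fixed concentrations and $p\ge3$, $8\hat K/\log^2n$ is consistent for $\alpha\beta$. The fitted density is also accurate, since $h(\hat G)\le L^C/\sqrt n$ whp. The failure in Theorem 4.4 concerns the clustering, and is compatible with the stable estimates of $E(Y\mid X)$ reported in [2].

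We conjecture that the limits $\alpha/2$ and $\beta/3$ also hold for fixed $\beta$. What is missing is an upper bound on $\hat R$. The rows contribute order $L^2$ to the ELBO, and for $g=0$ this is smaller than the error $\kappa\Delta$ in our comparison.

The results assume known variances, compactly supported base measures and a global maximizer of the ELBO. Convergence is on a logarithmic scale, and we have not measured the bias at practical sample sizes. Unknown variances, local optima of coordinate ascent, and other updates for the concentration, such as that of [7], are natural subjects for further work.
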